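# The Limits of Identifying a Thinking Hierarchy without Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Li, Zhang, Huang and Wu learn a thinking hierarchy by factoring the joint distribution of answers and predictions as $M=W^\top\Lambda W$, with $\Lambda$ upper-triangular. They prove uniqueness when each of the $k$ thinking types has an *anchor*, an answer that no other type gives. How much of this assumption is needed? We consider exact $M$, linearly independent rows of $W$, and explanations with $k$ types. We call $W$ *identifiable* if the factorization is unique for every $\Lambda$ with positive diagonal. We prove two lower bounds with matching constructions. 1) With $k$ answers, all $k$ anchors are necessary. With $k+1$ answers and $k\ge12$, there is an identifiable $W$ with no anchor. 2) Anchors force at least $\binom k2$ answer-prediction pairs never to occur. For every $k\ge3$, the minimum number of such pairs over identifiable $W$ is exactly two. With fewer, uniqueness fails on an open set of $\Lambda$. We also show that a) an identifiable $W$ has at least $\lfloor(3k^2-2k)/4\rfloor$ zeros; b) for $k\ge3$, the sufficiently scattered condition does not imply identifiability.

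## 1 Introduction

Kong et al. [1] ask each respondent for an answer and for a prediction of another person's answer. In their model, each thinking type draws its answer from its own distribution, called its oracle. To predict, it runs its own oracle or that of a less sophisticated type. Recovering the types from the answer-prediction distribution is a factorization problem, which they call non-negative congruence triangularization (NCT).

The recovered hierarchy is meaningful only if no other hierarchy explains the same data. Consider a question with answers X, Y, Z and answer-prediction distribution

$$M=\frac1{22}\begin{bmatrix}3&2&4\\1&2&2\\2&2&4\end{bmatrix}.$$

Both of the following satisfy $M=W^\top\Lambda W$:

$$W=\frac12\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix},\ \Lambda=\frac1{11}\begin{bmatrix}1&1&1\\0&4&2\\0&0&2\end{bmatrix};\qquad W=\frac14\begin{bmatrix}4&0&0\\0&4&0\\1&1&2\end{bmatrix},\ \Lambda=\frac1{22}\begin{bmatrix}1&0&4\\0&1&0\\0&0&16\end{bmatrix}.$$

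In the first crowd, the top type tosses a coin between X and Y. In the second, it is sure of X. No number of respondents, each giving one prediction, can tell the crowds apart.

Kong et al. exclude such ambiguity by assuming an anchor for every type. Their guarantee needs no prior on how common the types are or whom they predict. However, anchors are a strong requirement, because different lines of reasoning often end at the same answer.

**Key question.** How far can the anchor assumption be weakened while the factorization stays unique for every population?

**Our approach.** We assume that $M$ is exact, the $k$ oracles are linearly independent, each type predicts itself with positive probability, and competing explanations also have $k$ types. The table compares what anchors impose with the minimum over all identifiable $W$.

| Quantity | With all types anchored | Minimum over identifiable $W$ |
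|---|---|---|
| Anchored types, $k$ answers | $k$ | $k$ |
| Anchored types, $k+1$ or more answers | $k$ | $0$, for $k\ge12$ |
| Answer-prediction pairs that cannot occur | at least $\binom k2$ | $2$, for $k\ge3$ |
| Zeros of $W$ | at least $k(k-1)$ | at least $\lfloor(3k^2-2k)/4\rfloor$ |

For the lower bounds, we start from an arbitrary $W$ that violates the bound and build a population with a second explanation. For the constructions, we use the fact that one vanishing probability constrains every competing oracle. These constraints make further linear statistics non-negative, and those statistics give further constraints.

### 1.1 Related work

**Aggregation with predictions.** Prelec, Seung and McCoy [2] use predictions to correct a mistaken majority. The model and NCT are due to Kong et al. [1], whose uniqueness proposition is the closest earlier result. Our Lemma 2.6 extends the disjoint-support argument in its proof. We know of no earlier necessary condition for uniqueness of NCT.

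**Sufficient conditions for uniqueness.** Anchors are the separability condition of Donoho and Stodden [3], known as anchor words in topic modeling [4]. Huang, Sidiropoulos and Swami [5] show that the weaker *sufficiently scattered* condition makes symmetric non-negative matrix factorization (NMF) unique. Combined with a determinant criterion, it also identifies factorizations with a middle factor [6, 7]. Corollary 2.11 shows that it does not make NCT unique.

**Necessary conditions for uniqueness.** Nested supports destroy uniqueness of NMF [8, 5]. Proposition 2.8 extends this obstruction to signed combinations of oracles. Krone and Kubjas [9] show that an infinitesimally rigid symmetric NMF has at least $\binom k2+1$ zeros. Their bound concerns infinitesimal motions of one factorization, whereas ours concerns global uniqueness for all populations.

Two of our tools are classical: Wedderburn's rank-one reduction, and the representation of a small positive definite term by a simplex around a positive vector. The latter is familiar from complete positivity (see [10] for background). Lemma A.2 is a triangular version of it.

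## 2 Identifying Thinking Hierarchy

Section 2.1 gives the model and Section 2.2 the basic tools. Sections 2.3 and 2.4 state the main results.

### 2.1 Thinking hierarchy

There are $k$ types and $n$ answers. Type $1$ is the most sophisticated, and type $s$ is *above* type $t$ if $s<t$. We write $e_t$ and $\delta_a$ for the unit vectors of type $t$ and answer $a$, and $\mathbf 1_S$ for the indicator of a set $S$.

**Definition 2.1 (Oracles and populations).** An *oracle matrix* $W$ is a non-negative $k\times n$ matrix of rank $k$ with no zero column. Its rows $w_1,\dots,w_k$ are the oracles, and type $t$ *gives* answer $a$ if $w_t(a)>0$. A *population* $\Lambda$ is a non-negative upper-triangular $k\times k$ matrix with positive diagonal.

Rescaling makes the oracles and $\Lambda$ probability distributions, so we do not normalize. After rescaling, $\Lambda_{st}$ is the probability that a respondent has type $s$ and predicts with oracle $t$. The positive diagonal is also used in the uniqueness proof of [1].

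**Definition 2.2 (Identifiability).** The NCT of $W^\top\Lambda W$ is *unique* if
$$W'^\top\Lambda'W'=W^\top\Lambda W,$$
with $W'\ge0$ of size $k\times n$ and $\Lambda'\ge0$ upper-triangular, forces $W'$ to equal $W$ up to permuting and positively rescaling rows. We call $W$ *identifiable* if this holds for every population $\Lambda$.

The rows of $W$ are listed in their true order. A competing explanation may order its oracles in any way.

**Definition 2.3 (Statistics and impossible pairs).** A *statistic* is a linear function $f$ on the row space of $W$. Its *range* is the smallest interval of types containing every $t$ with $f(w_t)\ne0$. We say $f$ is *above* $g$ if the range of $f$ lies strictly above that of $g$.

Each answer $a$ defines the statistic $[a]:x\mapsto x(a)$. The pair "answer $b$, predict $a$" is *impossible* if $[a]$ is above $[b]$. Equivalently, $M_{ba}=0$ for every population.

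**Example 2.4 (A running example).** Let
$$W=\begin{bmatrix}1&0&0&1&1&0&0\\1&0&0&0&0&1&1\\0&1&2&1&0&1&0\\0&1&1&0&1&0&1\end{bmatrix}.$$
No type has an anchor. There are exactly two impossible pairs: people who give the second or third answer never predict the first. Section 3.1 shows that $W$ is identifiable.

### 2.2 Rival explanations

Call a $k\times k$ matrix $U$, with rows $u_i^\top$, a *rival* of $(W,\Lambda)$ if $UW\ge0$ and there is a population $\Lambda'$ with
$$\Lambda=U^\top\Lambda'U=\sum_{i\le j}\Lambda'_{ij}u_iu_j^\top .$$
A rival is invertible, because $\Lambda$ is. Its oracles $w'_i$ are the rows of $UW$. It is *trivial* if each row of $U$ has exactly one non-zero entry.

**Claim 2.5.** The NCT of $W^\top\Lambda W$ is unique if and only if every rival is trivial.

*Proof.* The matrix $M=W^\top\Lambda W$ has rank $k$. In any NCT with $k$ types, $\Lambda'$ is therefore invertible, hence a population, and $W'$ has the same row space as $W$. Write $W'=UW$ and cancel $W$ to get $\Lambda=U^\top\Lambda'U$. Conversely, every rival gives an NCT. Since the rows of $W$ are independent, this NCT is a permuted and rescaled copy exactly when $U$ is trivial. ∎

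**Lemma 2.6 (Zero rule).** Fix a rival. Suppose statistics $f$ and $g$ are non-negative on all its oracles, and $f$ is above $g$. Then $\Lambda'_{ij}=0$ whenever $g(w'_i)>0$ and $f(w'_j)>0$. In particular, no rival oracle makes both statistics positive. Moreover, every rival with $U\ge0$ is trivial.

*Proof.* We have
$$\sum_{i,j}\Lambda'_{ij}\,g(w'_i)f(w'_j)=\sum_{s\le t}\Lambda_{st}\,g(w_s)f(w_t)=0,$$
and every term on the left is non-negative. The second statement follows from $\Lambda'_{ii}>0$. If $U\ge0$, apply it to any two coordinate functions of the basis $w_1,\dots,w_k$. ∎

**Observation 2.7.** Identifiability is unchanged by positively rescaling rows, duplicating columns, or reversing the order of the types. If $W$ is identifiable, so is every subset of its rows, after zero columns are deleted.

*Proof.* Rescaling is absorbed by $\Lambda$, and duplication does not change the condition $UW\ge0$. Reversing the types and transposing $\Lambda$ transposes $M$. Finally, a non-trivial rival on a subset of types extends to all types if we pad $U$, $\Lambda$ and $\Lambda'$ with the identity. ∎

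### 2.3 The number of anchors

Our first obstruction requires the answers that a type never gives to distinguish all the types on either side of it.

**Proposition 2.8 (Rank condition).** Let $W$ be identifiable, and let $Z_t$ be the set of answers that type $t$ does not give. Restricted to $Z_t$, the oracles below $t$ are linearly independent, and so are the oracles above $t$. Consequently, the number of zeros of $W$ is at least
$$\sum_{t=1}^k\max(t-1,k-t)=\left\lfloor\frac{3k^2-2k}4\right\rfloor .$$

The proof, in Appendix A.1, splits type $t$ in two and compensates by blending other types.

**Theorem 2.9 (Anchors).**

(a) If $n=k$, then $W$ is identifiable if and only if it is a permutation matrix up to row scaling.

(b) For every $k\ge12$ and $n\ge k+1$, there is an identifiable $W$ in which every answer is given by exactly two types.

*Proof of (a).* If $W$ is a scaled permutation matrix, then $UW\ge0$ gives $U\ge0$, and Lemma 2.6 applies.

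Conversely, let $W$ be identifiable. Proposition 2.8 gives $|Z_1|\ge k-1$, so type 1 gives a single answer $a$. If a type $t>1$ also gave $a$, then $w_1$ would vanish on $Z_t$, contrary to Proposition 2.8. Delete row 1 and column $a$, and use Observation 2.7 and induction. ∎

The construction for (b) is in Section 3.2. The default algorithm of [1] takes as many types as answers and assumes deterministic oracles. By (a), once the first choice is made, the second is necessary for identifiability.

### 2.4 The number of impossible pairs

**Theorem 2.10 (Impossible pairs).** Let $k\ge3$.

(a) If $W$ has at most one impossible pair, then NCT is not unique on a non-empty open set of populations. This holds for any number of answers.

(b) There is an identifiable $W$ with $2k-1$ answers and exactly two impossible pairs.

We prove (a) in Appendix A.2 and (b) in Section 3.1. Part (a) has two consequences.

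In dual form, $W$ is *sufficiently scattered* [5] if every non-zero $u$ with $u^\top W\ge0$ either is a positive multiple of some $e_t$ or satisfies $\sum_tu_t>\|u\|_2$.

**Corollary 2.11.** For every $k\ge3$, there is a sufficiently scattered $W$ whose NCT is not unique on a non-empty open set of populations.

*Proof.* Fix $0<\eta<k^{-3}$. Take as columns all vectors with one entry $0$, one entry $1$, and all other entries $\eta$. Any two answers share a type, so no pair is impossible.

Let $u\ne0$ satisfy $u^\top W\ge0$. The required condition is clear if $u\ge0$. Otherwise, let $-m<0$ be the smallest entry of $u$, and let $\mu_1\ge\mu_2$ be the two largest. Use the column with $0$ at the largest entry and $1$ at the smallest. It gives $\mu_2>0$ and $m\le\eta k\mu_2$. Hence
$$\sum_tu_t\ge\mu_1-km>0,\qquad \sum_{s<t}u_su_t\ge\mu_1\mu_2-k^2\mu_1m>0,$$
so $\sum_tu_t>\|u\|_2$. This also rules out $u^\top W=0$, so $W$ has rank $k$. Apply Theorem 2.10(a). ∎

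As $\eta\to0$, every type in this example has answers arbitrarily close to being anchors.

**Corollary 2.12 (Three types).** For $k=3$, $W$ is identifiable if and only if it satisfies the rank condition of Proposition 2.8 and the top or bottom type has an anchor.

*Proof.* With three types, every impossible pair contains an anchor of type 1 or type 3. Proposition 2.8 and Theorem 2.10(a) thus give necessity.

For sufficiency, assume by symmetry that type 1 has an anchor. Every row $u$ of a rival then has $u_1\ge0$. If $u_1>0$, the zero rule makes $u^\top W$ vanish on $Z_1$, so $u_2=u_3=0$. Suppose $u_1=0$. The rank condition provides an answer given by type 2 but not 3, and one given by type 3 but not 2. These give $u_2,u_3\ge0$. Thus $U\ge0$. ∎

## 3 Constructions

### 3.1 Two impossible pairs

*Proof of Theorem 2.10(b).* For $k=3$, take the columns
$$e_1,\quad e_1+e_2,\quad e_1+e_3,\quad e_2+e_3,\quad 2e_2+e_3.$$
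There are two impossible pairs, and Corollary 2.12 applies.

For $k\ge4$, let $J=\{3,\dots,k\}$ and take the columns
$$e_1+e_2,\qquad \mathbf 1_J,\qquad \mathbf 1_J+e_3,\qquad e_i+e_j\quad(i\in\{1,2\},\ j\in J).$$
The case $k=4$ is Example 2.4. The only impossible pairs join the first column to the second and third. By the zero rule and the inequalities $u_i+u_j\ge0$, every row $u$ of a rival is of one of two kinds:

1. $u_3=0$, $\ \sum_{j\ge4}u_j=0$, and $u_1,u_2\ge0$;
2. $u_1+u_2=0$, and $u_j\ge|u_1|$ for all $j\in J$.

The statistics $u_3$ and $\sum_{j\ge4}u_j$ are therefore non-negative on all rows, and the first is above the second. So one of them vanishes on each row. In a row of the second kind, this forces $u_1=u_2=0$.

Now $u_1$ and $u_2$ are non-negative on all rows, so one of them vanishes on each row. The inequalities $u_i+u_j\ge0$ then give $u_j\ge0$ for all $j\in J$. Hence $U\ge0$, and the rival is trivial. ∎

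### 3.2 One spare answer

Write $k\ge12$ as $k=L+\ell+1$, where $L\ge6$ is even and $\ell\in\{5,6\}$. The $k+1$ answers are $a_0,\dots,a_L$ and $b_0,\dots,b_\ell$. We name each type by its oracle. There are two paths of types,
$$\sigma_i=\delta_{a_{i-1}}+\delta_{a_i}\quad(1\le i\le L),\qquad \tau_i=\delta_{b_{i-1}}+\delta_{b_i}\quad(1\le i\le\ell),$$
and one central type that gives the four endpoints,
$$c=\delta_{a_0}+\delta_{a_L}+\kappa\,\delta_{b_0}+\delta_{b_\ell},\qquad \kappa=\begin{cases}3&\ell=5,\\1&\ell=6.\end{cases}$$
Every answer is given by exactly two types. From top to bottom, the order is
$$\sigma_4,\dots,\sigma_{L-1},\quad \tau_4,\tau_5,\quad \sigma_1,\tau_1,\quad c,\quad \tau_6,\sigma_L,\quad \tau_2,\tau_3,\quad \sigma_2,\sigma_3,\tag{1}$$
with $\tau_6$ omitted if $\ell=5$.

Each path zigzags across the central type. Two rounds of the zero rule leave a rival little freedom except to split $c$. Any such split has components both above and below $c$, and a rank argument shows that triangularity forbids it. Appendix A.3 gives the proof.

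## 4 Discussion

For exact data, independent oracles and $k$-type explanations, the anchor assumption of [1] is necessary when $n=k$. When $n>k\ge12$, some identifiable hierarchies have no anchor at all. Impossible pairs, however, are always needed. For $k\ge3$, a uniqueness guarantee for oracles with fewer than two such pairs must restrict the population, restrict the competing explanations, or use more information than $M$.

Three questions remain open. First, the population built for Proposition 2.8 is special. Unlike Theorem 2.10(a), Theorem 2.9(a) and the zero count therefore say nothing about uniqueness for *almost* every population. Second, we have not optimized the threshold $k\ge12$. Third, the minimum number of zeros lies between $\lfloor(3k^2-2k)/4\rfloor$ and $k(k-1)$, and we do not know its leading constant.

## A Proofs

### A.1 Proof of Proposition 2.8

By reversal, it suffices to treat the types below $t$. Suppose $z\ne0$ is supported on those types and $z^\top W$ vanishes on $Z_t$. For small $\varepsilon>0$, the vectors $u_\pm=e_t\pm\varepsilon z$ satisfy $u_\pm^\top W\ge0$.

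By Observation 2.7, we may keep only $t$ and the support of $z$, and rescale so that the non-zero entries of $z$ are $\pm1$. Replacing $z$ by $-z$ if needed, its last entry is $-1$.

Suppose first that no entry is $+1$. Then each $w_j$ with $z_j\neq0$ vanishes on $Z_t$. On the two types $t,j$, the rows $e_t\pm\varepsilon e_j$ with $\Lambda'=I$ form a non-trivial rival for $\Lambda=\operatorname{diag}(2,2\varepsilon^2)$.

Otherwise, let $j$ be the last index with $z_j=1$. Put
$$A=\{i:t<i<j\},\qquad B=\{i:i>j\},\qquad m=|B|\ge1.$$
We use the following rival rows, in order:
$$u_+,\quad u_-,\quad e_i\ (i\in A),\quad v_i=e_j+e_i\ (i\in B).$$
There are as many rows as types, and $UW\ge0$. Define
$$v=\sum_{i\in B}v_i,\qquad \rho_+=v+\sum_{i\in A:\,z_i=-1}e_i,\qquad \rho_-=\sum_{i\in A:\,z_i=1}e_i,$$
so that $z+\rho_+-\rho_-=(m+1)e_j$. Let
$$\Lambda=\frac{u_+u_+^\top+u_-u_-^\top}{2\varepsilon^2}+\frac{u_+\rho_+^\top+u_-\rho_-^\top}{\varepsilon}+\sum_{i\in A}e_i(e_i+2v)^\top+(m+1)\sum_{i\in B}v_iv_i^\top .$$
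This has the form $U^\top\Lambda'U$ for a population $\Lambda'$. The first two terms sum to
$$e_t\big(\varepsilon^{-2}e_t+\varepsilon^{-1}(\rho_++\rho_-)\big)^\top+(m+1)\,ze_j^\top .$$
So the rows of $\Lambda$ are as follows.

| Row | Value |
|---|---|
| $t$ | $\varepsilon^{-2}e_t+\varepsilon^{-1}(\rho_++\rho_-)$ |
| $i\in A$ | $e_i+(2m+(m+1)z_i)e_j+2\cdot\mathbf 1_B$ |
| $j$ | $(m+1)\big((m+1)e_j+\mathbf 1_B\big)$ |
| $i\in B$ | $(m+1)e_i$ |

Since $2m\ge m+1$, the matrix $\Lambda$ is a population. The rival is non-trivial, a contradiction.

The two independence statements give $|Z_t|\ge\max(t-1,k-t)$. Summing over $t$ gives the zero count. ∎

### A.2 Proof of Theorem 2.10(a)

Call an upper-triangular matrix *full* if all entries on and above its diagonal are positive. For a subspace $P$, let $I_P$ be its orthogonal projector. Let $P\otimes P$ be the set of matrices whose rows and columns lie in $P$.

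**Lemma A.1.** Let $\Gamma_0$ be upper-triangular, with all diagonal entries non-zero except possibly the last. Every $\Gamma$ near $\Gamma_0$ can be written as $N^\top\Gamma'N$, where $\Gamma'$ is upper-triangular and $N$ is unit upper-triangular. Moreover, $(N,\Gamma')\to(I,\Gamma_0)$ as $\Gamma\to\Gamma_0$.

*Proof.* Gaussian elimination without pivoting is continuous near $\Gamma_0$. It gives $\Gamma=N^\top V$ with $V$ upper-triangular. Take $\Gamma'=VN^{-1}$. ∎

Thus $U^\top\Gamma U=(NU)^\top\Gamma'(NU)$. For every $j$, the last $j$ rows of $NU$ span the same space as the last $j$ rows of $U$.

**Lemma A.2.** Let $P$ have dimension $m\ge0$. There is $r\in P$ with the following property. For every $S\in P\otimes P$ near $I_P$, there are a full matrix $\Gamma$ and affinely independent $p_0,\dots,p_m\in P$ such that
$$\sum\Gamma_{ij}=1,\qquad\sum\Gamma_{ij}p_i=0,\qquad\sum\Gamma_{ij}p_j=r,\qquad\sum\Gamma_{ij}p_ip_j^\top=S.$$
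We may take $r$ to be a non-negative multiple of any prescribed non-zero vector of $P$.

*Proof.* Put $\Gamma_{ij}=\eta(j-i)$ for $i<j$, with $\eta>0$ small. Choose the diagonal so that each row sums to $1/(m+1)$. Take vectors $p_i$ that span $P$ and sum to zero. The first two identities hold.

The matrix $S_0=\sum\Gamma_{ij}p_ip_j^\top$ is symmetric, because
$$S_0-S_0^\top=\eta\sum_{i,j}(j-i)p_ip_j^\top=0.$$
For small $\eta$ it is positive definite on $P$. Apply $S_0^{-1/2}$ to the $p_i$, followed by an isometry of $P$ that points $r:=\sum\Gamma_{ij}p_j$ in the prescribed direction. This settles $S=I_P$.

The four identities say that $\begin{bmatrix}1&r^\top\\0&S\end{bmatrix}$ has coefficient matrix $\Gamma$ in the basis $(1,p_i)$ of $\mathbb R\oplus P$. For $S$ near $I_P$, apply Lemma A.1 and rescale the new basis vectors to have first coordinate 1. ∎

For any $x\notin P$ and $\varepsilon>0$, the lemma gives
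$$xx^\top+\varepsilon xr^\top+\varepsilon^2S=\sum_{i\le j}\Gamma_{ij}(x+\varepsilon p_i)(x+\varepsilon p_j)^\top.\tag{2}$$
The vectors $x+\varepsilon p_i$ form a basis of $\mathbb Rx+P$. The vector $x$ is their convex combination with the positive weights $\pi_i=\sum_j\Gamma_{ij}$. By transposing and reversing the order, the same statements hold with $rx^\top$ in place of $xr^\top$.

In each case below, we find a population such that all nearby populations have a non-trivial rival. Every such neighborhood contains an open set of full matrices.

**Case 1: no impossible pair.** The ranges of the answers are pairwise intersecting intervals, so they share a type $t$. Put $x=\mathbf 1_{[1,t]}$ and $y=\mathbf 1_{[t,k]}$. Both $x^\top W$ and $y^\top W$ are entrywise positive. Fix $\theta>0$ with $(y-\theta x)^\top W>0$.

Apply Lemma A.2 with $P=\{x,y\}^\perp$ and $S=I_P$. The $k-1$ vectors $u_i=x+\varepsilon p_i$, followed by $v=y-\theta x-\theta\varepsilon r$, form a basis of $\mathbb R^k$. By (2), the population $\Lambda=xy^\top+\theta\varepsilon^2I$ satisfies
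$$\Lambda=\theta\sum_{i\le j}\Gamma_{ij}u_iu_j^\top+xv^\top+\theta\varepsilon^2(I-I_P).$$

In this basis, the coordinates of $x$ and $\varepsilon r$, and hence of $y$, do not depend on $\varepsilon$. Also, $I-I_P$ is a fixed combination of outer products of $x$ and $y$. As $\varepsilon\to0$, the coefficient matrix of $\Lambda$ therefore tends to
$$\begin{bmatrix}\theta\Gamma&\pi\\0&0\end{bmatrix}.$$

For small $\varepsilon$, Lemma A.1 gives $\Lambda=U^\top\Lambda'U$ with $\Lambda'$ upper-triangular. The first $k-1$ rows of $U$ are near $x$, and the last is near $y-\theta x$. All entries of $\Lambda'$ on and above the diagonal are positive, except possibly $\Lambda'_{kk}$. That entry is positive too, since $\det\Lambda'=\det\Lambda/(\det U)^2>0$.

Thus $\Lambda'$ is full and $UW>0$. At least two rows of $U$ have a positive entry in position $t$, so the rival is non-trivial. By Lemma A.1, these properties persist for all nearby populations.

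**Case 2: exactly one impossible pair.** Let $a,b\in\mathbb R^k$ be the columns of its upper and lower answers. Let $s$ be the last index in the support of $a$, and $t>s$ the first in the support of $b$. Every other answer is given by some type $\le s$ and by some type $\ge t$. Put
$$H=[1,s],\qquad J=[s+1,k],\qquad Q=\mathbb R^H\cap a^\perp,\qquad P=\mathbb R^J\cap b^\perp .$$
Take $r\in P$ and $r'\in Q$ from Lemma A.2. If $t>s+1$, choose $r$ to be a non-negative multiple of $e_{s+1}\in P$.

*The population.* For $\theta>0$, define
$$E=\operatorname{diag}(\mathbf 1_H)+\theta\,\mathbf 1_He_s^\top,\qquad F=\operatorname{diag}(\mathbf 1_J)+\theta\,e_t\mathbf 1_{[t,k]}^\top,\qquad x=Ea,\qquad y=F^\top b.$$
Both matrices are upper-triangular. The non-negative vectors $x$ and $y$ have supports $H$ and $[t,k]$. So $x^\top W$ is positive except at column $b$, and $y^\top W$ is positive except at column $a$. The matrices
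$$S_Q=E-\frac{Eaa^\top E}{a^\top Ea}\in Q\otimes Q,\qquad S_P=F-\frac{Fbb^\top F}{b^\top Fb}\in P\otimes P$$
tend to $I_Q$ and $I_P$ as $\theta\to0$. Fix $\theta$ so that Lemma A.2 applies to $S_P$ and $S_Q^\top$.

Choose $\varepsilon$ small, then $K$ large, and set
$$\Lambda=\frac{x^\top a-\varepsilon^2}{a_s}\,xe_s^\top+\varepsilon^2E+\frac{y^\top b-\varepsilon^2}{b_t}\,e_ty^\top+\varepsilon^2F+Kxy^\top+\varepsilon(xr^\top+r'y^\top).$$
The first four terms sum to a population. The remaining terms lie in the block $H\times J$. Their sum is positive in columns $\ge t$ when $K$ is large, and non-negative in the other columns by the choice of $r$. So $\Lambda$ is a population.

*The rival.* The first two terms equal $x\xi^\top+\varepsilon^2S_Q$, where
$$\xi=\frac{x^\top a-\varepsilon^2}{a_s}\,e_s+\varepsilon^2\frac{E^\top a}{a^\top Ea}.$$
Since $\xi^\top a=x^\top a$, we have $\xi=x+q$ with $q\in Q$. In the same way, the next two terms equal $(y+p)y^\top+\varepsilon^2S_P$ with $p\in P$. Regrouping,
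$$\Lambda=\big[xx^\top+\varepsilon xr^\top+\varepsilon^2S_P\big]+\big[yy^\top+\varepsilon r'y^\top+\varepsilon^2S_Q\big]+\big[Kxy^\top+xq^\top+py^\top\big].$$

By (2), the first bracket has a full coefficient matrix on $|J|$ *upper rows* $x+\varepsilon p_i$. The second has a full coefficient matrix on $|H|$ *lower rows* $y+\varepsilon q_j$, with $q_j\in Q$. The third is a combination of outer products of an upper row with a lower row. Its coefficients are all positive for large $K$, because $x$ and $y$ are positive combinations of their respective rows. Listing the upper rows first gives $\Lambda=U^\top\Lambda'U$ with $\Lambda'$ full.

The upper rows are orthogonal to $b$, and the lower rows are orthogonal to $a$. All other entries of $UW$ are positive for small $\varepsilon$. So $U$ is a rival. Since $k\ge3$, one of the two groups has at least two rows. These share a non-zero coordinate, so the rival is non-trivial.

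*Nearby populations.* Note that $\Lambda^\top b=(y^\top b)\,y$. For a population $\widetilde\Lambda$ near $\Lambda$, the vector $\tilde y=\widetilde\Lambda^\top b/(y^\top b)$ is near $y$. It is orthogonal to $a$, because the pair is impossible.

Add $\tilde y-y$ to every lower row. The lower rows remain orthogonal to $a$, and their span now contains $\tilde y$. Express $\widetilde\Lambda$ in the new basis and apply Lemma A.1. This gives $\widetilde\Lambda=\widetilde U^\top\widetilde\Lambda'\widetilde U$, with $\widetilde U$ near $U$ and $\widetilde\Lambda'$ full, without changing the span of the lower rows.

The vector $b^\top\widetilde\Lambda=(\widetilde Ub)^\top\widetilde\Lambda'\widetilde U$ lies in that span. Hence $(\widetilde Ub)^\top\widetilde\Lambda'$ vanishes on the upper indices. By triangularity, so does $\widetilde Ub$. Thus all zeros of $UW$ remain zeros of $\widetilde UW$, and the other entries remain positive. So $\widetilde U$ is a non-trivial rival. ∎

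### A.3 Proof of Theorem 2.9(b)

By duplicating columns, it suffices to show that the matrix of Section 3.2 is identifiable.

The path oracles are linearly independent. The function $\sum_i(-1)^i[a_i]$ vanishes on them and equals 2 on $c$, so $W$ has rank $k$.

Call the even-indexed $a_i$ and odd-indexed $b_i$ *positive*, and the other answers *negative*. Each oracle puts equal mass on the two classes. Since $n=k+1$, this condition describes the whole row space. Every non-negative vector in it is a non-negative combination of *links* $\delta_p+\delta_q$, with $p$ positive and $q$ negative.

Fix a population, a rival, and one such decomposition of each rival oracle. A link is *used* if it has a positive coefficient in one of these decompositions. Suppose two statistics with disjoint ranges are non-negative on all used links. By the zero rule, no used link makes both positive. All ranges below are read from (1).

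**Step 1: links at interior answers of even index.** Call $a_2,a_4,\dots,a_{L-2},b_2,b_4$ the *short* answers. Each has a range of two consecutive types. The two answers of a used link have intersecting ranges, which leaves these partners.

| Short answer | Possible partners |
|---|---|
| $a_2$ | $a_1,\ a_3$ |
| $a_i$, $\ 4\le i\le L-2$ | $a_{i-1},\ a_{i+1},\ a_3$ |
| $b_2$ | $b_1,\ b_3$ |
| $b_4$ | $b_3,\ b_5$ |

So a used link containing a short answer is a path oracle or a *chord*
$$\delta_{a_3}+\delta_{a_i}=\sigma_4-\sigma_5+\dots+\sigma_i\qquad(i\text{ even},\ 6\le i\le L-2).$$

**Step 2: the other links.** By Step 1, the following statistics are non-negative on all used links.

| Statistic | Range |
|---|---|
| $f=[a_1]-[a_2]+[a_3]$ | $\sigma_4$ to $\sigma_1$ |
| $g=[a_3]-[a_4]+\dots+[a_{L-1}]$ | $\sigma_L$ to $\sigma_3$ |
| $f'=[b_1]-[b_2]+[b_3]$ | $\tau_4$ to $\tau_1$ |
| $g'=[b_3]-[b_4]+[b_5]$ | $\tau_6$ (or $c$, if $\ell=5$) to $\tau_3$ |

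In each line of the next table, both statistics are positive on the link, and the first is above the second. None of these links is therefore used.

| Link | Statistics |
|---|---|
| $a_1$ with $p\in\{a_L,b_1\}$ | $f,\ [p]$ |
| $a_1$ with $b_3$ or $b_5$ | $f,\ g'$ |
| $a_i$ ($i\ge3$ odd) with $p\in\{a_0,b_5\}$ | $[p],\ g$ |
| $a_i$ ($i\ge3$ odd) with $b_1$ or $b_3$ | $f',\ g$ |
| $a_3$ with $a_L$ | $f,\ g$ |
| $a_i$ ($5\le i\le L-3$ odd) with $a_L$ | $[a_i],\ [a_L]$ |
| $b_3$ with $b_0$, or with $b_6$ if $\ell=6$ | $f',\ g'$ |
| $b_1$ with $b_6$, if $\ell=6$ | $f',\ [b_6]$ |
| $b_5$ with $b_0$, if $\ell=6$ | $[b_0],\ g'$ |

Every used link is now a path oracle, a chord, or *central*, meaning that $c$ gives both of its answers.

**Step 3: the central type cannot split.** Within the row space, the vectors supported on the answers of $c$ form a three-dimensional space. It has the basis
$$c,\qquad d=\sum_i(-1)^{i-1}\sigma_i=\delta_{a_0}-\delta_{a_L},\qquad d'=\sum_i(-1)^{i-1}\tau_i=\delta_{b_0}-(-1)^\ell\delta_{b_\ell}.$$
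Write the contribution of central links to $w'_i$ as $\lambda_ic+\alpha_id+\beta_id'$. Here $\lambda_i\ge0$, since it is half the mass of that contribution on $a_0$ and $a_L$.

Let $Y$ hold the coordinates of the remaining contributions in the basis of true oracles. The columns of $U$ are
$$U_c=\lambda,\qquad U_{\sigma_i}=Y_{\sigma_i}+(-1)^{i-1}\alpha,\qquad U_{\tau_i}=Y_{\tau_i}+(-1)^{i-1}\beta .$$

Let $R$ be the set of rival oracles that use a central link. Let $\varphi=[b_0]$ if $\ell=5$, and $\varphi=[b_0]+[b_6]$ if $\ell=6$. Then $\varphi$ is positive on $R$. Let $R^+$ and $R^-$ be the sets of rival oracles on which
$$\psi^+=[a_4]+[a_6]+\dots+[a_{L-2}]+[b_4]\qquad\text{and}\qquad\psi^-=[a_2]+[b_2]$$
are positive, respectively. The statistic $\psi^+$ is above $\varphi$, which is above $\psi^-$. By the zero rule, $\Lambda'$ vanishes on $R\times R^+$, on $R^-\times R$, and on $R^-\times R^+$.

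The vectors $\lambda,\alpha,\beta$ are supported on $R$. The columns $Y_{\sigma_4},Y_{\tau_4}$ are supported on $R^+$, and $Y_{\sigma_3},Y_{\tau_3}$ on $R^-$. Entries of $\Lambda=U^\top\Lambda'U$ below the diagonal therefore give
$$0=\Lambda_{c,\sigma_4}=-\lambda^\top\Lambda'\alpha,\qquad 0=\Lambda_{\sigma_3,c}=\alpha^\top\Lambda'\lambda,\qquad 0=\Lambda_{\sigma_3,\sigma_4}=-\alpha^\top\Lambda'\alpha .$$
Replacing any $\sigma$ by $\tau$ replaces the corresponding $\alpha$ by $\beta$. With $B=[\lambda\ \alpha\ \beta]$, we obtain
$$B^\top\Lambda'B=\operatorname{diag}(\lambda^\top\Lambda'\lambda,\,0,\,0).\tag{3}$$

Next we show that an oracle $w'_i$ in $R$ uses only central links.

- The range of $\varphi$ is disjoint from those of $\psi^+,\psi^-,f$ and $g$. This excludes every other used link except $\tau_1$ and $\tau_6$.
- By (3), $0=\Lambda_{c,\tau_1}=\lambda^\top\Lambda'Y_{\tau_1}$. Both vectors are non-negative, so $\lambda_i>0$ excludes $\tau_1$. If $\ell=6$, the identity $0=\Lambda_{\tau_6,c}=Y_{\tau_6}^\top\Lambda'\lambda$ likewise excludes $\tau_6$ when $\lambda_i>0$.
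- If $\lambda_i=0$, then $\ell=5$ and $w'_i$ uses $\delta_{b_0}+\delta_{b_5}$. So $g'(w'_i)>0$, which forces $f'(w'_i)=0$ and excludes $\tau_1$.

The rival oracles are linearly independent, so the rows of $B$ indexed by $R$ are too. The principal submatrix $\Lambda'_{RR}$ is triangular with positive diagonal. Hence $B^\top\Lambda'B$ has rank $|R|$, and (3) gives $|R|\le1$. If $R=\{i\}$, then (3) also gives $\Lambda'_{ii}\alpha_i^2=\Lambda'_{ii}\beta_i^2=0$. Thus $\alpha=\beta=0$.

**Step 4: no chord is used.** The $\sigma_4$-coordinate is now non-negative on all rival oracles, and positive on any that uses a chord. As a statistic it has range $\{\sigma_4\}$, so it is above $[a_i]$ for $6\le i\le L-2$. The zero rule excludes every chord.

Each rival oracle is therefore a non-negative combination of true oracles. So $U\ge0$, and the rival is trivial by Lemma 2.6. ∎
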